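# Randomized Strategies with Cardinality Robustness 1 − 1/e for Monotone Submodular Profits on Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a zero-sum game on a matroid with a monotone submodular profit function. Alice commits to an independent set, and Bob names a cardinality $k$. Alice's payoff is the profit of her best $k$ items divided by the largest profit of an independent set with at most $k$ items. The greedy algorithm guarantees payoff $1/2$. If $k$ were announced in advance, the best ratio attainable with polynomially many oracle calls would be $1-1/\mathrm e$.

We prove that randomization lets Alice reach this ratio without knowing $k$. For every $\varepsilon>0$, she can sample, in expected polynomial time in the oracle model, an ordered base whose first $k$ items are a $(1-1/\mathrm e-\varepsilon)$-approximation in expectation for every $k$. For profits of curvature at most $\kappa$, the guarantee is $1-\kappa/\mathrm e-\varepsilon$. Up to $\varepsilon$, both bounds are best possible with polynomially many oracle calls. Randomness is necessary for the first bound: on a matroid with four items, no deterministic strategy guarantees more than $(\sqrt5-1)/2<1-1/\mathrm e$. The result extends to several quotas that grow in a known order. In particular, a list of goods can be allocated at random to agents with monotone submodular valuations so that every prefix of the list attains, in expectation, a $1-1/\mathrm e-\varepsilon$ fraction of its own optimal welfare.

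*Keywords:* Robust independence system, Randomized strategy, Submodular function, Matroid, Curvature

## 1. Introduction

### 1.1. Cardinality robustness in independence systems

Let $(E,\mathcal F)$ be an independence system, whose members are called *feasible sets*, and let $p\colon 2^E\to\mathbf R_+$ be a profit function. We write $\mathrm{OPT}_k$ for a most profitable feasible set with at most $k$ items, and $X(k)$ for a most profitable subset of $X$ with at most $k$ items. Cardinality robustness, which goes back to Hassin and Rubinstein [12], is measured by the following game.

> Alice announces a probability distribution of a feasible set $X$. Bob sees the distribution, but not the outcome, and names a positive integer $k$. Alice receives $\mathbf E[p(X(k))]/p(\mathrm{OPT}_k)$.

A strategy is *$\alpha$-robust* if it secures payoff at least $\alpha$ against every $k$. It is *deterministic* if it is supported on one set.

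The game has mainly been studied for linear profits. On a matroid, the greedy solution is then $1$-robust. For matchings, the best deterministic guarantee is $1/\sqrt2$ [12]. Kakimura and Makino [13] generalized this to $1/\sqrt\mu$ for systems of exchangeability $\mu$. Matuschke, Skutella, and Soto [16] introduced randomized strategies and obtained $1/\ln4$ for matchings. For the knapsack problem, Kobayashi and Takazawa [15] showed that randomization raises the guarantee to $\Omega(1/\log\mu)$, but not to a constant.

Thus, in the knapsack problem, ignorance of $k$ is costly even for a randomized player, although each single $k$ admits an approximation scheme. We ask whether there is a basic problem in which deterministic strategies pay for this ignorance and randomized strategies do not.

### 1.2. Submodular profits on matroids

Write $p(b\mid X):=p(X\cup\{b\})-p(X)$. From now on, $p(\emptyset)=0$ and $p$ is *monotone submodular*, that is, $p(b\mid X)\ge p(b\mid Y)\ge0$ whenever $X\subseteq Y$. It has *curvature at most* $\kappa\in[0,1]$ if
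$$p(b\mid X)\ge(1-\kappa)\,p(\{b\})\qquad(X\subseteq E,\ b\in E-X).$$
The case $\kappa=0$ is that of linear profits, while $\kappa=1$ is no restriction.

Let $(E,\mathcal F)$ be a matroid with $n$ items and rank $r$. Both $p$ and $\mathcal F$ are given by oracles. Running times count oracle calls and operations on real numbers. Drawing a uniform random number, evaluating $\exp$ or $\ln$, and inverting the explicit function $h$ in (2) each count as one operation.

For a known $k$, the ratio $1-1/\mathrm e$ is attained by the continuous greedy algorithm of Calinescu, Chekuri, Pál, and Vondrák [5]; see also [9, 11]. Sviridenko, Vondrák, and Ward [19] refined it to $1-\kappa/\mathrm e-\varepsilon$. These ratios cannot be improved with polynomially many oracle calls [17, 19]. The algorithms run on the matroid truncated to rank $k$, and their outputs for different $k$ need not fit into one feasible set.

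For an unknown $k$, the best previous guarantee of which we are aware is that of the greedy algorithm. Its first $k$ steps form a greedy run on the truncated matroid. Hence it is $1/2$-robust by Fisher, Nemhauser, and Wolsey [10], and $1/(1+\kappa)$-robust by Conforti and Cornuéjols [7].

More is known in the absence of a matroid constraint. There, all greedy prefixes attain $1-1/\mathrm e$ [18], and Bienkowski et al. [1] recently found better orderings when running time is disregarded. Submodular ranking under a matroid constraint has also been treated by encoding the positions as a second matroid [20]. The benchmark of that approach is the best single ordering, which can be worse than the separate optima $\mathrm{OPT}_k$.

### 1.3. Our results

Our main result is the following (Theorem 3). Given a matroid, a monotone submodular function of curvature at most $\kappa$, and $\varepsilon>0$, one can sample in expected polynomial time an ordered base $(s_1,\dots,s_r)$ such that
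$$\mathbf E\big[p(\{s_1,\dots,s_k\})\big]\ \ge\ \Big(1-\frac\kappa{\mathrm e}-\varepsilon\Big)\,p(\mathrm{OPT}_k)\qquad(k=1,\dots,r).$$
So the best worst-case ratio of an efficient randomized algorithm is the same whether or not it knows $k$. Alice also need not search for her best $k$ items, since the first $k$ suffice.

Two upper bounds, valid regardless of running time, put this in context (Theorem 1). Deterministic strategies cannot guarantee more than $(\sqrt5-1)/2\approx0.618$, whereas $1-1/\mathrm e\approx0.632$. Randomized strategies cannot guarantee more than $4/5$. Commitment and limited computation therefore each cause a loss. If the two losses multiplied, the resulting ratio would be below $0.506$. The main result shows that, in the worst case, the two together cost no more than limited computation alone.

We also extend the result to a direct sum of matroids whose quotas increase in a known order (Theorem 8). This covers submodular welfare maximization when a known list of goods may be cut off at an unknown point (Corollary 9).

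Our starting point is the Poisson exchange process of Ganz Rozenman, Kulik, Schwartz, and Singh [11]; see [4] for a discrete version. That process maintains a base, evaluates it as if each item were present with a common probability that grows with time, and occasionally exchanges one item. We also use the splitting of $p$ into a submodular and a linear part [19], and the exponential distortion of the submodular part due to Feldman [8].

The new ingredient is a separate clock for each position of the ordering. We start the clocks at different times and choose their speeds so that all active positions contribute to one potential at the same rate. The process can then pursue $\mathrm{OPT}_1,\mathrm{OPT}_2,\dots$ in turn, however these sets conflict, and retain the credit earned from each. This solves the problem when the distribution of $k$ is known.

Passing from known distributions to the worst case by repeated play is standard [2, 6]. The obstacle here is that the values $p(\mathrm{OPT}_k)$ cannot be computed efficiently. We use the increments of the potential in their place.

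### 1.4. Organization of the paper

Section 2 contains the upper bounds. Section 3 constructs the randomized strategy, first against a known distribution of $k$ and then against every $k$. Growing quotas and welfare maximization are treated in § 4, and § 5 lists open questions.

## 2. Upper Bounds on Robustness

We begin with bounds that do not depend on computational resources.

**Theorem 1.** *There is a partition matroid with four items that has the following properties.*

1. *For some monotone submodular profit function, every deterministic strategy has robustness at most $(\sqrt5-1)/2$.*
2. *For some monotone submodular profit function, every randomized strategy has robustness at most $4/5$.*

*Proof.* Let $E=\{a,b,t_1,t_2\}$, and call a set feasible unless it contains both $a$ and $b$. Fix $z\in[1/2,1]$, and take three points $1,2,3$ of weights $1/2,1/2,z$. Item $a$ covers points $1$ and $2$, item $b$ covers point $3$, and item $t_i$ covers point $i$. Let $p(X)$ be the total weight covered by $X$. Then $p(\mathrm{OPT}_1)=1$ and $p(\mathrm{OPT}_3)=1+z$.

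A feasible set containing $a$ has payoff $1/(1+z)$ at $k=3$. A set avoiding $a$ has payoff at most $z$ at $k=1$. The two values coincide for $z=(\sqrt5-1)/2$, which proves the first claim.

For the second claim, put $z=1/2$, and let $\lambda$ be the probability that $a$ is chosen. The payoffs at $k=1$ and $k=3$ are at most $(1+\lambda)/2$ and $1-\lambda/3$, respectively. The smaller of these is at most $4/5$. □

For $z<1$, the greedy algorithm starts with $a$. Letting $z$ tend to $1$ shows that its guarantee $1/2$ is tight.

The next bound already holds for a single known $k$. It is due to Nemhauser and Wolsey [17] for $\kappa=1$, and to Sviridenko, Vondrák, and Ward [19] in general. We include the standard argument to make explicit that it covers randomized algorithms.

**Theorem 2** ([17, 19]). *Fix $\kappa\in[0,1]$ and $\varepsilon>0$. No randomized algorithm with a polynomial expected number of oracle calls is $(1-\kappa/\mathrm e+\varepsilon)$-robust for all uniform matroids and all monotone submodular profit functions of curvature at most $\kappa$.*

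*Proof.* Fix a small $\delta>0$, and take the uniform matroid of rank $r$ on $r^2$ items. Let $\varphi(z)=\mathrm e^{-z}$ for $0\le z\le\delta$, and $\varphi(z)=\max\{0,\mathrm e^{-\delta}(1+\delta-z)\}$ for $z\ge\delta$. This function is convex, nonincreasing, and at most $\mathrm e^{-z}$. For a set $O$ of size $r$, define
$$p_O(X)=\kappa\min\Big\{1-\delta,\ 1-\mathrm e^{-|X-O|/r}\varphi\big(|X\cap O|/r\big)\Big\}+(1-\kappa)\frac{|X|}r .$$
The marginal profit of an item outside $X$ is nonincreasing in $X$ and lies in $[(1-\kappa)/r,\,1/r]$. Hence $p_O$ is monotone submodular, has curvature at most $\kappa$, and is at most $1$ on feasible sets. Also, $p_O(O)\ge1-\delta$.

Replacing $\varphi(z)$ by $\mathrm e^{-z}$ gives a function $p_0$ that does not depend on $O$ and is at most $1-\kappa/\mathrm e$ on feasible sets. We have $p_O(X)\ne p_0(X)$ only if $|X|<r\ln(1/\delta)$ and $|X\cap O|>\delta r$. For fixed $X$ and uniformly random $O$, this has probability at most $2^{r\ln(1/\delta)}r^{-\delta r}\le2^{-r}$ when $r$ is large.

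Suppose that an algorithm makes at most $Q$ calls in expectation. Stop it, returning $\emptyset$, if it attempts more than $Q/\delta$ calls. This lowers its expected profit by at most $\delta$. Now fix its random choices. Except with probability $(Q/\delta+1)2^{-r}$ over $O$, the functions $p_O$ and $p_0$ agree on all sets queried or returned in the run on $p_0$. In that case the two runs coincide.

Thus, if $Q$ is polynomial in $r$, the payoff at $k=r$ is at most $(1-\kappa/\mathrm e+\delta+o(1))/(1-\delta)$ for some $O$. Taking $\delta$ small enough proves the theorem. □

## 3. Randomized Strategies

This section shows that the bound of Theorem 2 is attained for all cardinalities at once. A sequence $S=(s_1,\dots,s_k)$ of distinct items is *feasible* if its items form a feasible set. We write $S_j:=\{s_1,\dots,s_j\}$ and $\alpha:=1-\kappa/\mathrm e$.

**Theorem 3.** *Let $(E,\mathcal F)$ be a matroid of rank $r$, let $p$ be a monotone submodular profit function of curvature at most $\kappa$, and let $0<\varepsilon<1$. In expected time polynomial in $n$ and $1/\varepsilon$, one can sample a feasible sequence $S$ of length $r$ such that*
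$$\mathbf E[p(S_k)]\ge(\alpha-\varepsilon)\,p(\mathrm{OPT}_k)\qquad(k=1,\dots,r).$$
*In particular, choosing $S_r$ is an $(\alpha-\varepsilon)$-robust strategy.*

We may assume that all singletons are feasible and that some item has positive profit. By monotonicity, we may also take $|\mathrm{OPT}_k|=k$ for $k\le r$.

An item $b$ is *admissible at position $j$* of a feasible sequence if replacing $s_j$ by $b$ gives a feasible sequence. In particular, $s_j$ itself is admissible. The proof uses the matroid only through two facts.

- **(F1)** Prefixes of feasible sequences are feasible. Every feasible sequence of length less than $r$ can be extended by one item.
- **(F2)** For every feasible sequence of length $k$, the items of $\mathrm{OPT}_k$ can be numbered $o_1,\dots,o_k$ so that each $o_j$ is admissible at position $j$.

Fact (F2) follows from Brualdi's theorem [3]: for two bases $A,B$ of a matroid, there is a bijection $\sigma\colon A\to B$, equal to the identity on $A\cap B$, such that $(A-\{a\})\cup\{\sigma(a)\}$ is a base for every $a\in A$. We apply it to the matroid truncated to rank $k$.

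Let $v_k$ be the largest value of $p(\{b\})$ over items $b$ occurring in feasible sequences of length $k$. Then
$$0<v_1\le\dots\le v_r,\qquad v_k\le p(\mathrm{OPT}_k)\le r\,v_k. \tag{1}$$
Here all $v_k$ are equal, but they may differ in § 4.

### 3.1. A strategy against a known distribution

Suppose that Bob chooses $k$ with a known probability $y_k$. Besides a sequence, our strategy produces numbers $Z_k$, which will replace the unknown optimal values in § 3.2.

**Theorem 4.** *In the setting of Theorem 3, let $y_1,\dots,y_r>0$ sum to one, and let $0<\delta<1/5$. In expected time polynomial in $n$ and $1/\delta$, one can sample a feasible sequence $S$ of length $r$ and real numbers $Z_1,\dots,Z_r$ such that*

- (a) $\sum_k y_kZ_k=\sum_k y_k\,p(S_k)$ *in every outcome;*
- (b) $\mathbf E[Z_k]\ge(\alpha-2\delta)\,p(\mathrm{OPT}_k)$ *for every* $k$;
- (c) $y_k|Z_k|\le r\sum_i y_iv_i$ *for every $k$, in every outcome.*

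*Proof.* Define
$$\ell(b):=(1-\kappa)\,p(\{b\}),\qquad g(X):=p(X)-\sum_{b\in X}\ell(b).$$
The function $g$ is submodular, and it is monotone by the curvature assumption. It satisfies $g(\emptyset)=0$ and $g(\{b\})=\kappa\,p(\{b\})$.

*The clocks.* Put $Y_0:=0$, $Y_k:=y_1+\dots+y_k$, and $c_j:=1-Y_{j-1}$. Thus $c_j$ is the probability that position $j$ is counted. The process runs over a time $\tau\in[0,1]$, and the interval $[Y_{k-1},Y_k]$ is called *phase $k$*. Let
$$h(x):=\int_\delta^x\big(\kappa\,\mathrm e^{z-1}+1-\kappa\big)\,dz\quad(\delta\le x\le1),\qquad\beta:=h(1). \tag{2}$$
On $[0,1]$, the integrand is nondecreasing, lies in $[1/\mathrm e,1]$, and has integral $\alpha$. Hence $\alpha-\delta\le\beta\le1$.

For $\tau\ge Y_{j-1}$, define the *clock* $x_j=x_j(\tau)$ and the *weight* $U_j=U_j(\tau)$ of position $j$ by
$$h(x_j)=\beta\Big(1-\frac{1-\tau}{c_j}\Big),\qquad U_j:=c_j\,\mathrm e^{x_j-1}.$$
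The clock $x_j$ starts from $\delta$ at the beginning of phase $j$ and reaches $1$ at time $1$. Denoting time derivatives by dots, we have
$$\dot x_j=\frac{\beta}{c_j\,h'(x_j)},\qquad \gamma_j:=\dot U_j=U_j\dot x_j=\frac{\beta\,\mathrm e^{x_j-1}}{\kappa\,\mathrm e^{x_j-1}+1-\kappa}. \tag{3}$$

In phase $k$, only positions $1,\dots,k$ are present, and we use the convention $U_{k+1}=\gamma_{k+1}=0$. Since $c_1\ge\dots\ge c_k$, we have $x_1\ge\dots\ge x_k$. It follows that
$$U_1\ge\dots\ge U_k,\qquad\dot x_1\le\dots\le\dot x_k,\qquad\gamma_1\ge\dots\ge\gamma_k. \tag{4}$$

*The potential.* Consider a time $\tau$ in phase $k$ and a feasible sequence $S=(s_1,\dots,s_k)$. Let $R$ be a random set containing each $s_j$ independently with probability $x_j$. Put $R_t:=R\cap S_t$, with $R_0:=\emptyset$, and $G_t:=\mathbf E_R[g(R_t)]$. Define
$$\psi_k(\tau,S,R):=\sum_{j=1}^k\Big(U_j\big(g(R_j)-g(R_{j-1})\big)+c_jx_j\,\ell(s_j)\Big). \tag{5}$$
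The $j$th summand lies between $0$ and $c_j\,p(\{s_j\})$. Our potential is the expectation
$$\Psi_k(\tau,S):=\mathbf E_R[\psi_k]=\sum_{t=1}^k(U_t-U_{t+1})\,G_t+\sum_{j=1}^kc_jx_j\,\ell(s_j).$$
The *score* of an item $b$ admissible at position $j$ is
$$w_j(b):=\mathbf E_R\Big[c_j\,\ell(b)+\sum_{t=j}^k(U_t-U_{t+1})\,g\big(b\mid R_t-\{s_j\}\big)\Big]. \tag{6}$$

Regard the weights $U_t$ as fixed for a moment. Conditioning on whether $s_j\in R$ gives
$$\Psi_k=x_j\,w_j(s_j)+(\text{terms depending on neither }x_j\text{ nor }s_j). \tag{7}$$
The function $w_j$ also depends on neither $x_j$ nor $s_j$.

Let $N:=\lceil9nr^2/\delta^2\rceil$. The strategy is as follows.

> **Strategy 1.** Start with the empty sequence and $\widehat\Psi_0:=0$. For $k=1,\dots,r$, perform the following steps.
>
> 1. At time $Y_{k-1}$, append any item $s_k$ that keeps the sequence feasible.
> 2. During phase $k$, activate each position $j\le k$ at the points of an independent Poisson process of rate $\dot x_j/x_j$. When $j$ is activated, estimate (6) for every admissible item from $N$ fresh samples of $R$. Replace $s_j$ by an item with the largest estimate, breaking ties in a fixed order.
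> 3. At time $Y_k$, draw one more sample $R$. Set $\widehat\Psi_k:=\psi_k(Y_k,S,R)$ and $Z_k:=(\widehat\Psi_k-\widehat\Psi_{k-1})/y_k$.
>
> Return the final sequence $S$ and the numbers $Z_1,\dots,Z_r$.

At the activations of position $j$, the values of $\ln x_j$ form a Poisson process of rate one on $[\ln\delta,0]$. So the activation times can be generated in advance, and their expected total number is $r\ln(1/\delta)$. This gives the claimed running time.

At time $1$, we have $x_j=1$ and $U_j=c_j$ for all $j$. Therefore
$$\sum_ky_kZ_k=\widehat\Psi_r=\sum_jc_j\big(p(S_j)-p(S_{j-1})\big)=\sum_ky_k\,p(S_k),$$
which is (a). By (1), we have $c_j\,p(\{s_j\})\le c_jv_j\le\sum_iy_iv_i$ at all times. So every $\widehat\Psi_k$ lies in $[0,\,r\sum_iy_iv_i]$, which gives (c).

For (b), we first compute the rate at which the potential grows. At time $\tau$ in phase $k$, let $\bar w_j$ be the expected score of the item that Step 2 would select if position $j$ of $S$ were activated. Put
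$$\Gamma(\tau,S):=\sum_{t=1}^k(\gamma_t-\gamma_{t+1})\,G_t+\sum_{j=1}^k\dot x_j\,\bar w_j .$$

**Lemma 5.** *Let $S(\tau)$ be the sequence at time $\tau$. For almost every $\tau$ in phase $k$,*
$$\frac d{d\tau}\,\mathbf E\big[\Psi_k(\tau,S(\tau))\big]=\mathbf E\big[\Gamma(\tau,S(\tau))\big],$$
*and the expectation on the left is absolutely continuous in $\tau$.*

*Proof of Lemma 5.* Within the phase, $S(\tau)$ is a Markov process with finitely many states and bounded measurable rates. For each state, $\Psi_k$ is continuously differentiable in $\tau$. By Kolmogorov's forward equation, it suffices to add the derivative at a fixed state to the expected rate of change caused by jumps.

By (3) and (7), the derivative at a fixed state is
$$\sum_{t=1}^k(\gamma_t-\gamma_{t+1})\,G_t+\sum_{j=1}^k\dot x_j\,w_j(s_j).$$
By (7), an activation of position $j$ changes $\Psi_k$ by $x_j(\bar w_j-w_j(s_j))$ in expectation. It occurs at rate $\dot x_j/x_j$. The terms $\dot x_j\,w_j(s_j)$ cancel, and $\Gamma$ remains. (End of the proof of Lemma 5)

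The next lemma is the reason for our choice of clocks. We have no control over which item of $\mathrm{OPT}_k$ is matched to which position in (F2). The speeds in (3) make this matching irrelevant.

**Lemma 6.** *For every $\tau$ in phase $k$ and every feasible sequence $S$ of length $k$,*
$$\Gamma(\tau,S)\ge\beta\,p(\mathrm{OPT}_k)-\delta v_k.$$

*Proof of Lemma 6.* Number the items of $\mathrm{OPT}_k$ as in (F2), and put $O_t:=\{o_1,\dots,o_t\}$.

We first bound the sampling error. By (4), the random variable in (6) lies in $[0,c_jv_k]$, so each estimate has variance at most $(c_jv_k)^2/(4N)$. The largest absolute error among at most $n$ estimates therefore has expectation at most $\frac12c_jv_k\sqrt{n/N}$. Since $o_j$ is one of the candidates,
$$\bar w_j\ge w_j(o_j)-c_jv_k\sqrt{n/N}.$$
By (3), we have $c_j\dot x_j\le\mathrm e$. The choice of $N$ now gives
$$\Gamma(\tau,S)+\delta v_k\ \ge\ \sum_{t=1}^k(\gamma_t-\gamma_{t+1})\,G_t+\sum_{j=1}^k\dot x_j\,w_j(o_j). \tag{8}$$

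For $j\le t\le k$, let $m_{jt}:=\mathbf E_R[g(o_j\mid R_t)]$. These numbers are nonnegative and nonincreasing in $t$. Also, $m_{jt}\le\mathbf E_R[g(o_j\mid R_t-\{s_j\})]$. For $j\le i\le k$, relations (3) and (4) give
$$\sum_{t=j}^i\dot x_j(U_t-U_{t+1})=\gamma_j-\dot x_jU_{i+1}\ \ge\ \gamma_j-\gamma_{i+1}=\sum_{t=j}^i(\gamma_t-\gamma_{t+1}).$$
Multiply this by $m_{ji}-m_{j,i+1}\ge0$, where $m_{j,k+1}:=0$, and sum over $i$. Together with (6), this yields
$$\dot x_j\,w_j(o_j)\ \ge\ c_j\dot x_j\,\ell(o_j)+\sum_{t=j}^k(\gamma_t-\gamma_{t+1})\,m_{jt}. \tag{9}$$
Moreover, since $g$ is monotone submodular,
$$G_t+\sum_{j=1}^tm_{jt}\ \ge\ \mathbf E_R[g(R_t\cup O_t)]\ \ge\ g(O_t). \tag{10}$$

Substitute (9) into (8), and apply (10) with the coefficients $\gamma_t-\gamma_{t+1}$, which are nonnegative by (4). Writing $\Delta_j:=g(o_j\mid O_{j-1})$, we obtain
$$\begin{aligned}
\Gamma(\tau,S)+\delta v_k&\ge\sum_{t=1}^k(\gamma_t-\gamma_{t+1})\,g(O_t)+\sum_{j=1}^kc_j\dot x_j\,\ell(o_j)\\
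&=\sum_{j=1}^k\big(\gamma_j\Delta_j+c_j\dot x_j\,\ell(o_j)\big)\\
&=\beta\sum_{j=1}^k\frac{\mathrm e^{x_j-1}\Delta_j+\ell(o_j)}{h'(x_j)} .
\end{aligned}$$

Finally, $\Delta_j\le\kappa\,p(\{o_j\})$ implies $(1-\kappa)\Delta_j\le\kappa\,\ell(o_j)$. Hence
$$\mathrm e^{x_j-1}\Delta_j+\ell(o_j)-h'(x_j)\big(\Delta_j+\ell(o_j)\big)=\big(1-\mathrm e^{x_j-1}\big)\big(\kappa\,\ell(o_j)-(1-\kappa)\Delta_j\big)\ge0 .$$
We conclude that
$$\Gamma(\tau,S)+\delta v_k\ge\beta\sum_{j=1}^k\big(\Delta_j+\ell(o_j)\big)=\beta\,p(\mathrm{OPT}_k).$$
(End of the proof of Lemma 6)

Step 1 adds a nonnegative summand to (5) and leaves the other summands unchanged, so it does not decrease the potential. The number $\widehat\Psi_k$ is an unbiased estimate of the potential at the end of phase $k$, and this phase has length $y_k$. Lemmas 5 and 6, together with (1), therefore give
$$y_k\,\mathbf E[Z_k]=\mathbf E\big[\widehat\Psi_k-\widehat\Psi_{k-1}\big]\ge y_k\big(\beta\,p(\mathrm{OPT}_k)-\delta v_k\big)\ge y_k(\alpha-2\delta)\,p(\mathrm{OPT}_k).$$
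This proves (b). □

### 3.2. A $(1-\kappa/\mathrm e-\varepsilon)$-robust strategy

By Theorem 4 (b), it suffices to make $p(S_k)$ nearly as large as $Z_k$ on average, for each $k$ separately. Theorem 4 (a) achieves this for any one weighted sum of our choice. We run Strategy 1 repeatedly and put more weight on the cardinalities that lag behind, following Blackwell's approachability argument [2].

*Proof of Theorem 3.* Set
$$\delta:=\varepsilon/5,\qquad\theta:=\delta/r^2,\qquad K:=9r^5/\theta^2,\qquad T:=\lceil2K/\delta^2\rceil .$$
For $D\in\mathbf R^r$, let $D^+$ be its coordinatewise positive part. All norms are Euclidean.

> **Strategy 2.** Start with $D:=0\in\mathbf R^r$, and repeat the following round $T$ times.
>
> 1. Put $P:=\max\{1,\|D^+\|\}$ and $\lambda_k:=D_k^++\theta P$. Let $y$ be the probability vector with $y_k$ proportional to $\lambda_k/v_k$.
> 2. Run Strategy 1 with this $y$ and fresh randomness, obtaining $S$ and $Z_1,\dots,Z_r$.
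> 3. Put $d_k:=(Z_k-p(S_k))/v_k$ for each $k$, and replace $D$ by $D+d$.
>
> Return one of the $T$ sequences, chosen uniformly at random.

The expected running time is polynomial in $n$ and $1/\varepsilon$. To analyze the robustness, consider one round and condition on all earlier rounds.

- We have $\theta P\le\lambda_k\le2P$. Theorem 4 (c) gives $\lambda_k|Z_k|/v_k\le r\sum_i\lambda_i\le2r^2P$. By (1), it follows that $|d_k|\le2r^2/\theta+r\le3r^2/\theta$. Hence $\|d\|^2\le K$.

- Theorem 4 (a) gives $\sum_k\lambda_kd_k=0$. Theorem 4 (b) gives $\mathbf E[Z_k]\ge0$, and so $\mathbf E[-d_k]\le r$ by (1). Consequently,
$$\mathbf E\big[\langle D^+,d\rangle\big]=\theta P\sum_k\mathbf E[-d_k]\le\theta Pr^2=\delta P .$$

Let $A_i$ be the unconditional expectation of $\|D^+\|^2$ after $i$ rounds. We have $\|(D+d)^+\|\le\|D^++d\|$ and $P\le1+\|D^+\|$. The two estimates above and Jensen's inequality therefore imply
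$$A_i\le A_{i-1}+2\delta\big(1+\sqrt{A_{i-1}}\big)+K\le A_{i-1}+2\delta\sqrt{A_{i-1}}+2K .$$
Since $A_0=0$, the number $A:=\max_{i\le T}A_i$ satisfies $A\le T(2\delta\sqrt A+2K)$. Thus
$$\sqrt A\le2\delta T+\sqrt{2KT}\le3\delta T .$$
In particular, the final vector $D$ satisfies $\mathbf E[D_k]\le3\delta T$ for every $k$.

Denote the outputs of round $i$ by $S^i$ and $Z^i_k$. For the returned sequence $S$, we obtain
$$\begin{aligned}
\mathbf E[p(S_k)]&=\frac1T\sum_{i=1}^T\mathbf E[p(S^i_k)]
=\frac1T\sum_{i=1}^T\mathbf E[Z^i_k]-\frac{v_k}T\,\mathbf E[D_k]\\
&\ge(\alpha-2\delta)\,p(\mathrm{OPT}_k)-3\delta v_k\\
&\ge(\alpha-\varepsilon)\,p(\mathrm{OPT}_k).
\end{aligned}$$
Cardinalities $k>r$ give the same payoff as $k=r$, so the strategy is $(\alpha-\varepsilon)$-robust. □

Theorem 3 describes the strategy by a sampling procedure. It can also be written down explicitly with small support.

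**Corollary 7.** *In the setting of Theorem 3, an $\alpha$-robust strategy exists. Moreover, let $0<\eta<1$ and run Strategy 2 independently $\lceil\ln(r/\eta)/(2\varepsilon^2)\rceil$ times. With probability at least $1-\eta$, the uniform distribution on the outputs is $(\alpha-2\varepsilon)$-robust.*

*Proof.* Robustness is a continuous function on the compact set of distributions on $\mathcal F$. Letting $\varepsilon\to0$ in Theorem 3 proves the first claim. For the second, apply Hoeffding's inequality to $p(S_k)/p(\mathrm{OPT}_k)\in[0,1]$, and take a union bound over $k=1,\dots,r$. □

## 4. Extension to Several Growing Quotas

We now replace the single cardinality bound by several quotas that increase one unit at a time. Alice knows the order of the increases, and Bob decides when they stop.

Let $(E^1,\mathcal F^1),\dots,(E^L,\mathcal F^L)$ be matroids on disjoint sets with union $E$. A *schedule* is a sequence $\pi(1),\dots,\pi(r)\in\{1,\dots,L\}$ in which the number of occurrences of each $i$ is at most the rank of $(E^i,\mathcal F^i)$. After $k$ steps, group $i$ has quota $q_i(k):=|\{j\le k\mid\pi(j)=i\}|$, and the feasible sets are
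$$\mathcal F_k:=\big\{X\subseteq E\ \big|\ X\cap E^i\in\mathcal F^i\text{ and }|X\cap E^i|\le q_i(k)\text{ for all }i\big\}.$$
The profit function is defined on all of $E$ and may couple the groups. The case $L=1$ is the game of § 3.

**Theorem 8.** *Let $p$ be a monotone submodular profit function of curvature at most $\kappa$, let a schedule be given, and let $0<\varepsilon<1$. In expected time polynomial in $|E|$ and $1/\varepsilon$, one can sample sets $S_1\subseteq\dots\subseteq S_r$ with $S_k\in\mathcal F_k$ and*
$$\mathbf E[p(S_k)]\ge\Big(1-\frac\kappa{\mathrm e}-\varepsilon\Big)\max_{X\in\mathcal F_k}p(X)\qquad(k=1,\dots,r).$$

*Proof.* Delete all loops. Also delete every group without an item of positive profit, together with its entries in the schedule. Such entries do not change the optimal value, so at these steps the current set can be kept.

Call a sequence $(s_1,\dots,s_k)$ of distinct items feasible if $s_j\in E^{\pi(j)}$ for all $j$ and $S_k\in\mathcal F_k$. Let $\mathrm{OPT}_k$ maximize $p$ over $\mathcal F_k$. By monotonicity, we may assume that it contains exactly $q_i(k)$ items of each $E^i$.

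Fact (F1) follows from matroid augmentation in the group named by the next entry of the schedule. For (F2), observe that $S_k\cap E^i$ and $\mathrm{OPT}_k\cap E^i$ are bases of $(E^i,\mathcal F^i)$ truncated to rank $q_i(k)$. Applying Brualdi's theorem in each group gives the required numbering. Finally, $v_k$ is the largest profit of a single item in $E^{\pi(1)}\cup\dots\cup E^{\pi(k)}$, so (1) holds.

The proofs of Theorems 3 and 4 used only (F1), (F2), and (1). They therefore apply without change. □

In the submodular welfare problem, goods are allocated to agents, and the welfare is the sum of the agents' values for their bundles.

**Corollary 9.** *Suppose that goods $1,\dots,r$ are listed in a known order, and that every agent has a normalized monotone submodular valuation of curvature at most $\kappa$, given by an oracle. For $0<\varepsilon<1$, one can sample in expected polynomial time an allocation with the following property. For every $k$, its restriction to goods $1,\dots,k$ has expected welfare at least $1-\kappa/\mathrm e-\varepsilon$ times the optimal welfare for these goods.*

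*Proof.* Let $E^j$ consist of the pairs $(j,a)$ for all agents $a$, with the uniform matroid of rank one, and put $\pi(j)=j$. If $u_a$ is the valuation of agent $a$, define
$$p(X):=\sum_au_a\big(\{j\mid(j,a)\in X\}\big).$$
This function is monotone submodular and has curvature at most $\kappa$. The members of $\mathcal F_k$ are the partial allocations of the first $k$ goods, so Theorem 8 applies. □

If the goods are instead revealed online, no polynomial-time algorithm beats $1/2$ by a constant for general monotone submodular valuations, unless $\mathrm{NP}=\mathrm{RP}$ [14]. Corollary 9 shows that this barrier disappears when the goods and their order are known and only the stopping point is unknown.

## 5. Concluding Remarks

For monotone submodular profits on a matroid, we have determined the robustness attainable by randomized strategies with polynomially many oracle calls. Up to an arbitrarily small error, it equals $1-\kappa/\mathrm e$, the optimal approximation ratio for a known cardinality.

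Two values remain open for general monotone submodular profits when computation is unrestricted. The best deterministic robustness lies between $1/2$ and $(\sqrt5-1)/2$, and the best randomized robustness lies between $1-1/\mathrm e$ and $4/5$.

It is also natural to ask whether Theorem 8 holds for every sequence of matroids in which each is a quotient of the next. Linear profits can be optimized simultaneously along such a sequence, but (F2) may fail, so our proof does not cover this case.
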